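# THE PRICE OF NESTING IN MMD SELECTION: WHEN ONE ORDERING SERVES EVERY SUBSET SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selection without replacement under maximum mean discrepancy (MMD) often builds one ordering of a candidate pool and leaves the subset size $k$ to a stopping rule. We ask how much the best single ordering loses against the best subset of each size. The answer is governed by the norm $T$ of the truncation map $f\mapsto\max(f,0)$ on the kernel's function space. Up to an additive $O(k^{-1/2})$ term, the best possible approximation factor lies between $T$ and $10T^2$. It equals one exactly when the squared feature distance is a resistance metric, and in that case the greedy ordering attains it. For the energy distance on $\mathbb R^d$ and pools of size $n$, the worst-case factor is bounded for $d=1$, of exact order $\log n$ for $d=2$, and of exact order $n^{(d-2)/(4d-4)}$ for $d\ge3$. No kernel is worse than $n^{1/4}$, and the Gaussian kernel on the line attains this order.

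## 1 INTRODUCTION

The number of observations to select from a pool is often unknown in advance. In mixture separation, for example, it depends on an unknown mixing proportion. Anonymous (2026, Problem 1) therefore asks for one ordering of the pool whose prefixes all approximate an external target in MMD. That paper analyses the greedy ordering and bounds each prefix error by a *removal loss* accumulated along the realized path.

When candidates can be reused, the greedy error approaches that of the best convex combination of candidates (Teymur et al., 2021; Pronzato, 2023). Without replacement, the benchmark changes with the size, and a large removal loss has three possible causes. The pool may contain no good subset of that size. The greedy rule may have chosen badly. Or good subsets of different sizes may be incompatible, so that every ordering fails somewhere.

This paper studies the third cause, which we call the *price of nesting*. For an example, use the Gaussian kernel and a small $h>0$. Let the pool contain 3, 4 and 4 copies of $-h$, $0$ and $h$, and let the target be $\frac13\delta_{-h}+\frac23\delta_h$. The counts $(2,0,4)$ match the target exactly. The counts $(1,4,4)$ match its mean and have error $O(h^2)$. But every nine-point superset of the first selection has the wrong mean, and hence error of order $h$. We determine which kernels allow such conflicts and how severe they can be.

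We prove three results.

- **A criterion for a bounded price.** Constant-factor orderings exist for all pools and targets if and only if truncation is bounded on the reproducing kernel Hilbert space (RKHS), with constants adjoined (Theorem 1).
- **A characterization of lossless selection.** The price is one exactly for resistance kernels, which include the energy kernel on the line. For these kernels, greedy selection satisfies an oracle inequality with leading constant one and no removal loss (Theorem 2).
- **Sharp rates when the price is unbounded.** We find the order of the worst-case ratio for the energy kernel and its fractional versions in every dimension (Theorem 3), and the worst order over all kernels (Theorem 4). The lower bounds apply to every ordering, however it is computed.

## 2 PROBLEM SETUP

### 2.1 Pools, Targets and Orderings

Let $K$ be a positive definite kernel with feature map $\Phi$ on a set $\mathcal X$ with at least two points. We assume that the features of distinct points are affinely independent, as they are for every characteristic kernel.

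On a finite set $Y\subseteq\mathcal X$, we treat functions and signed measures as vectors. We write $\sigma(f)=\sum_y\sigma(y)f(y)$ and use subscripts $\pm$ for positive and negative parts. The space $\mathcal M_0(Y)$ of measures of total mass zero carries the MMD norm $\|\sigma\|:=\|\sum_y\sigma(y)\Phi(y)\|$.

An *instance* consists of a pool $z_1,\dots,z_n$, with repetitions allowed, and a finitely supported probability measure $P$. Let $Y$ be the union of the pool and the support of $P$, and assume $|Y|\ge2$. Let $D$ and $C_{\rm pool}\le D$ be the squared feature diameters of $Y$ and of the pool. Put $\nu_S:=\sum_{l\in S}\delta_{z_l}$ and $M:=\nu_{[n]}$, and define

$$\mathrm{err}(S):=\Big\|\frac{\nu_S}{|S|}-P\Big\|,\qquad \mathrm{opt}_k:=\min_{|S|=k}\mathrm{err}(S).$$

An ordering has prefixes $S_1\subset\dots\subset S_n$ with $|S_k|=k$. It is *greedy* if each step adds a remaining index that minimizes the new error.

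A *fractional selection of size $k$* is a measure $0\le w\le M$ of mass $k$. Let $w_k^*$ minimize $\|w-kP\|$ among these, and set $v_k:=\|w_k^*-kP\|/k$. Since fractional selections can be scaled down,

$$v_1\le\dots\le v_n,\qquad v_k\le\mathrm{opt}_k\le\sqrt D .$$

### 2.2 The Price of Nesting

The *price of nesting* $\rho(K)$ is the infimum of those $\rho\ge0$ for which there is a constant $C$ such that every instance has an ordering with

$$\mathrm{err}(S_k)\le\rho\,\mathrm{opt}_k+C\sqrt{D/k},\qquad 1\le k\le n. \tag{1}$$

The last term is the usual cost of equal weights. To describe the case $\rho(K)=\infty$, define

$$\Gamma_n(K):=\sup\ \min_{\text{orderings}}\ \max_k\ \frac{\mathrm{err}(S_k)}{\mathrm{opt}_k+\sqrt{D/k}},$$

where the supremum is over instances with at most $n$ candidates.

### 2.3 The Truncation Constant

For $f:Y\to\mathbb R$, let $\|f\|_*:=\max\{\sigma(f):\sigma\in\mathcal M_0(Y),\ \|\sigma\|\le1\}$. This is the least RKHS norm of a function that agrees with $f$ on $Y$ up to an additive constant. Define

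$$T(K):=\sup_{Y\text{ finite}}\ \sup_{f\text{ nonconstant}}\frac{\|f_+\|_*}{\|f\|_*}\in[1,\infty].$$

## 3 NESTED APPROXIMATION AND TRUNCATION

### 3.1 When the Price Is Bounded

**Theorem 1.** *For every kernel, $T(K)\le\rho(K)\le10\,T(K)^2$. More precisely, if $T=T(K)$ is finite, every instance has an ordering with*

$$\mathrm{err}(S_k)\le10T^2v_k+7T\sqrt{D/k},\qquad1\le k\le n.$$

Truncation enters through duality. Suppose a test function $f$ certifies that a selection cannot be extended well. Then $f_+$ detects a shortage in the pool, which also limits the optimal subset. The part $f_-$ detects a surplus already selected, which is limited by the current error. Appendix A proves the upper bound, and Appendix D proves the lower bound.

### 3.2 When Nothing Is Lost

A function $R$ on $\mathcal X\times\mathcal X$ is a *resistance metric* if, on every finite subset, it is the effective resistance of an electrical network with that vertex set (Kigami, 2001).

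**Theorem 2.** *The following are equivalent.*

*(a) $\rho(K)=1$.*

*(b) $T(K)=1$.*

*(c) $\|\Phi(x)-\Phi(y)\|^2$ is a resistance metric.*

*(d) In every instance, every greedy ordering satisfies*

$$\mathrm{err}^2(S_k)\le v_k^2+\frac{C_{\rm pool}}{2k},\qquad1\le k\le n. \tag{2}$$

Thus, if any method is lossless for a kernel, the greedy rule is lossless too. Examples include the energy and Laplace kernels on the line, distance kernels on trees, and the pseudoinverse of the Laplacian of a connected graph.

Anonymous (2026, Corollary 6) obtains the error $C_{\rm pool}/(2k)$ while the target remains in the convex hull of the unselected features. Inequality (2) continues to hold after the pool is depleted. The simplex example in Proposition 13 of that paper satisfies (c), and it shows that the constant $1/2$ is sharp. Appendix B gives the proof.

### 3.3 Sharp Rates When the Price Is Unbounded

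For $0<\beta<2$, consider the distance kernel on $\mathbb R^d$,

$$K_{d,\beta}(x,y):=\tfrac12\big(|x|^\beta+|y|^\beta-|x-y|^\beta\big),\qquad a:=d+\beta-1 .$$

The energy kernel has $\beta=1$ and $a=d$. On $[0,1]$, put $\omega(t):=t\log(e/t)$ if $a=2$, and $\omega(t):=t^{2/a}$ if $a>2$. Constants in statements about $K_{d,\beta}$ depend only on $d$ and $\beta$.

**Theorem 3.** *For $K=K_{d,\beta}$, the following hold.*

| Range | Conclusion | Energy kernel |
|---|---|---|
| $a\le1$ | $\rho=1$ | $d=1$ |
| $1<a<2$ | $1<\rho<\infty$ | does not occur |
| $a=2$ | $\Gamma_n\asymp\log n$ | $d=2$ |
| $a>2$ | $\Gamma_n\asymp n^{(a-2)/(4a-4)}$ | $d\ge3$ |

*Moreover, if $a\ge2$, every instance scaled to $D=1$ has an ordering with*

$$\mathrm{err}(S_k)\le C\big(\omega(\mathrm{opt}_k)+k^{-1/2}\big),\qquad1\le k\le n. \tag{3}$$

*In (3), $\omega$ cannot be replaced by a nonnegative nondecreasing function that is $o(\omega)$ at zero.*

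For the upper bounds, we construct a stronger norm than MMD whose dual has bounded truncation, and we apply the method of Theorem 1 in that norm (Appendix C). As $d$ grows, the exponent in Theorem 3 increases to $1/4$, which is the worst case over all kernels.

**Theorem 4.** *Every kernel satisfies $\Gamma_n(K)\le18\,n^{1/4}$. For the Gaussian kernel on $\mathbb R$, $\Gamma_n(K)\asymp n^{1/4}$.*

## 4 RELATED WORK

**Greedy MMD selection.** The closest work is Anonymous (2026), which poses the nested problem for an external target. Its bounds do not compare a prefix with the best subset of the same size. Our proof of (2) starts from its one-step averaging argument. Teymur et al. (2021) and Pronzato (2023) allow repeated selections. Kim et al. (2016) and Shao et al. (2024) select distinct points, but their target is the pool itself. The former obtain a submodular guarantee for nearly diagonal kernel matrices, and the latter assume that enough favorable candidates remain. Exact selection at one fixed size is NP-hard in general (Kirk, 2026). We know of no earlier analysis of the loss caused by nesting in MMD.

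**Incremental approximation.** Comparing one nested sequence with the optimum at each size goes back at least to the online median problem (Mettu & Plaxton, 2003). Combining an extension step with geometrically spaced checkpoints is a standard method (Lin et al., 2010). We use that method. What we add is the identification of the extension constant with truncation, together with the matching obstruction.

**Potential theory.** The equivalence of (b) and (c) in Theorem 2 is classical (Beurling & Deny, 1958; Kigami, 2001). Their equivalence with (a) and (d) is our contribution. In the proof, a greedy step is compared with a step of internal diffusion-limited aggregation (Lawler et al., 1992). The auxiliary maximizer is the odometer of the divisible sandpile (Levine & Peres, 2009).

**Truncation in Sobolev spaces.** Truncation is bounded on $H^s(\mathbb R^d)$ for $s<3/2$ and not beyond (Bourdaud & Meyer, 1991; Oswald, 1992). Controlling compositions through the $p$-variation of a derivative is an idea we take from Bourdaud et al. (2006). Lemma 8 is a discrete form of it.

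## REFERENCES

Anonymous. Greedy MMD without replacement: Selecting and stopping for mixture separation. Submission to ICLR 2027, 2026.

A. Beurling and J. Deny. Espaces de Dirichlet. I. Le cas élémentaire. *Acta Mathematica*, 99, 1958.

G. Bourdaud, M. Lanza de Cristoforis, and W. Sickel. Superposition operators and functions of bounded $p$-variation. *Revista Matemática Iberoamericana*, 22, 2006.

G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97:351–360, 1991.

J. Kigami. *Analysis on Fractals*. Cambridge University Press, 2001.

B. Kim, R. Khanna, and O. Koyejo. Examples are not enough, learn to criticize! Criticism for interpretability. In *NeurIPS*, 2016.

N. Kirk. A Bayesian approach to low-discrepancy subset selection. arXiv:2602.14607, 2026.

G. Lawler, M. Bramson, and D. Griffeath. Internal diffusion limited aggregation. *Annals of Probability*, 20, 1992.

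L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 30, 2009.

D. Li. On fractional smoothness of modulus of functions. arXiv:2106.06798, 2021.

G. Lin, C. Nagarajan, R. Rajaraman, and D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39, 2010.

R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.

R. Musina and A. Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.

P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Commentationes Mathematicae Universitatis Carolinae*, 33:57–66, 1992.

L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. *Statistics and Computing*, 33:14, 2023.

Q. Shao et al. Enhancing semi-supervised learning via representative and diverse sample selection. In *NeurIPS*, 2024.

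G. Székely and M. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143:1249–1272, 2013.

O. Teymur, J. Gorham, M. Riabiz, and C. Oates. Optimal quantisation of probability measures using maximum mean discrepancy. In *AISTATS*, 2021.

## A PROOFS FOR SECTION 3.1

Fix an instance. Throughout this appendix, $\|\cdot\|'$ is any norm on $\mathcal M_0(Y)$, with dual seminorm $\|\cdot\|'_*$, such that for some $T\ge1$ and all $\sigma$ and $f$,

$$\|\sigma\|\le\|\sigma\|',\qquad\|f_+\|'_*\le T\|f\|'_* . \tag{4}$$

**Lemma 5 (Extension).** *If $\nu$ is a fractional selection of size $j\le k\le n$, there is a fractional selection $w\ge\nu$ of size $k$ with*

$$\|w-kP\|'\le T\big(\|\nu-jP\|'+\|w_k^*-kP\|'\big).$$

*Proof.* By the minimax theorem, it suffices to treat one function $f$ with $\|f\|'_*\le1$ at a time, and to find an admissible $w$ for which $(kP-w)(f)$ obeys the bound.

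Obtain $w$ from $\nu$ by adding available mass in decreasing order of $f$. After subtracting a constant from $f$, we have $w=M$ on $\{f>0\}$ and $w=\nu$ on $\{f<0\}$. Hence

$$(kP-w)(f)=(kP-M)(f_+)+(\nu-kP)(f_-)\le(kP-w_k^*)(f_+)+(\nu-jP)(f_-).$$

Apply (4) to $f$ and to $-f$. □

**Lemma 6 (Rounding).** *Let $w_0\le\dots\le w_J$ be fractional selections of integer sizes $k_0\le\dots\le k_J=n$. Put $k_{-1}=0$ and $w_{-1}=0$. For $k_{i-1}<k\le k_i$, let $w(k)$ be the convex combination of $w_{i-1}$ and $w_i$ with mass $k$. There is an ordering such that, for all such $i$ and $k$,*

$$\|\nu_{S_k}-w(k)\|\le\big(2^{(i+3)/2}+1\big)\sqrt{Dk}.$$

*Proof.* Let $U_l$ be independent and uniform on $[0,1]$. The sets $B_i:=\{l:U_l<w_i(z_l)/M(z_l)\}$ are nested. List the pool so that each $B_i$ is a prefix, and let $A_i$ consist of the first $k_i$ indices.

Put $x_l:=\Phi(z_l)-\Phi(z_1)$, so that $\|x_l\|^2\le D$. The sum $\sum_{l\in B_i}x_l$ has variance at most $Dk_i$. The sets $A_i$ and $B_i$ differ in $\big||B_i|-k_i\big|$ indices, and this number has second moment at most $k_i$. Hence $\mathbb E\|\nu_{A_i}-w_i\|^2\le4Dk_i$. Sum these bounds with weights $2^{-i-1}/(4Dk_i)$ over all $i$ with $k_i>0$. The total is at most one, so some outcome satisfies

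$$\|\nu_{A_i}-w_i\|^2\le2^{i+3}Dk_i\quad\text{for every }i.$$

Now reorder each block $A_i\setminus A_{i-1}$. Its centered features sum to zero and have squared norm at most $D$. At each step, some remaining centered feature has nonpositive inner product with the current partial sum, and we take it next. The partial sum after $r$ steps then has squared norm at most $rD$.

It follows that $\nu_{S_k}$ is within $\sqrt{Dk}$ of the convex combination of $\nu_{A_{i-1}}$ and $\nu_{A_i}$ with mass $k$. By concavity of the square root, that combination is within $\sqrt{2^{i+3}Dk}$ of $w(k)$. □

**Proposition 7.** *Suppose that $\|w_k^*-kP\|'\le k\Omega_k$, where $\Omega_1\le\dots\le\Omega_n$. For every $k_0\in\{0,\dots,n\}$, there is an ordering with*

$$\mathrm{err}(S_k)\le\begin{cases}v_{k_0}+4\sqrt{D/k},&k\le k_0,\\ 10T^2\Omega_k+7T\sqrt{D/k},&k>k_0.\end{cases}$$

*Proof.* Set $\Omega_0=0$ and $w_0^*=0$. Let $k_1$ be the largest $k\in[k_0,n]$ such that $k=k_0$ or $k\Omega_k^2\le D$, and put $\varepsilon_1:=\Omega_{k_1}$. If $k_1<n$, put $\varepsilon:=\Omega_{k_1+1}>\sqrt{D/(k_1+1)}$. For $i\ge2$, define

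$$\varepsilon_i:=(2T)^{i-1}\varepsilon,\qquad k_i:=\max\{k\le n:\Omega_k\le\varepsilon_i\},$$

stopping when $k_i=n$.

Start from $w_0:=w^*_{k_0}$, which satisfies $\|w_0-k_0P\|'\le k_0\varepsilon_1$. Since $2T\varepsilon_{i-1}\le\varepsilon_i$ for $i\ge2$, Lemma 5 and induction give nested fractional selections with

$$\|w_i-k_iP\|'\le2Tk_i\varepsilon_i,\qquad i\ge1.$$

Apply Lemma 6. For $k\le k_0$ we have $\|w(k)-kP\|=kv_{k_0}$, which proves the first bound. For $i\ge1$ and $k_{i-1}<k\le k_i$,

$$\mathrm{err}(S_k)\le2T\varepsilon_i+\big(2^{(i+3)/2}+1\big)\sqrt{D/k}.$$

If $i=1$, then $\varepsilon_1\le\sqrt{D/k}$, so the right side is at most $7T\sqrt{D/k}$. If $i\ge2$, then $\Omega_k\ge(2T)^{i-2}\varepsilon\ge2^{i-2}\sqrt{D/k}$. Since $2^{(i+3)/2}\le6\cdot2^{i-2}$, the right side is at most $(4T^2+6)\Omega_k+\sqrt{D/k}$. □

*Proof of the upper bound in Theorem 1.* Take $\|\cdot\|'=\|\cdot\|$, $\Omega_k=v_k$ and $k_0=0$. □

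The choice of $k_0$ matters for $\Gamma_n$. Suppose $D=1$ and $\Omega_k=\psi(v_k)$, where $\psi$ is nondecreasing and $\psi(t)/t$ is nonincreasing. For $0<\tau\le1$, let $k_0$ be the last index with $v_k\le\tau$, or zero if there is none. Proposition 7 gives

$$\max_k\frac{\mathrm{err}(S_k)}{\mathrm{opt}_k+k^{-1/2}}\le\tau\sqrt n+10T^2\frac{\psi(\tau)}{\tau}+7T. \tag{5}$$

*Proof of the upper bound in Theorem 4.* Scale the kernel so that $D=1$, and let $\|\sigma\|':=\sigma_+(Y)$. The dual seminorm is $\max f-\min f$, so (4) holds with $T=1$. Use (5) with $\psi\equiv1$ and $\tau=n^{-1/4}$. □

## B PROOFS FOR SECTION 3.2

On a finite set $Y$, the quadratic form $\mathcal E(f):=\|f\|_*^2$ vanishes exactly on constants. Let $L$ be its symmetric matrix, and put $c_{xy}:=-L_{xy}$ for $x\ne y$. Then $Lf\in\mathcal M_0(Y)$, and

$$\mathcal E(f)=\tfrac12\sum_{x\ne y}c_{xy}\big(f(x)-f(y)\big)^2,\qquad\langle\sigma,Lf\rangle=\sigma(f)\quad\text{for }\sigma\in\mathcal M_0(Y), \tag{6}$$

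where $\langle\cdot,\cdot\rangle$ is the MMD inner product.

*Proof of Theorem 2.* Theorem 1 gives (a)⇒(b). It also gives $\rho\ge1$, so (d)⇒(a).

*(b)⇔(c).* If $T=1$, then $\mathcal E(1_x)\le\mathcal E(1_x-t1_y)$ for all $t>0$, which forces $c_{xy}\ge0$. Conversely, if all $c_{xy}\ge0$, then (6) gives $\mathcal E(f_+)\le\mathcal E(f)$.

When the conductances are nonnegative, $\|\delta_x-\delta_y\|^2=\max_f(f(x)-f(y))^2/\mathcal E(f)$ is their effective resistance. Conversely, these squared distances determine the inner product on $\mathcal M_0(Y)$ by polarization, and hence determine $L$. So if they are the resistances of a network, $L$ is the Laplacian of that network and all $c_{xy}\ge0$.

*(b)⇒(d).* Put $A_j:=\nu_{S_j}-jP$, with $A_0=0$. Fix $j<n$, and let $X\subseteq Y$ be the nonempty set of locations that still have an unselected candidate.

Let $g$ be the unique minimizer of $\mathcal E(g)-2P(g)$ among functions vanishing on $X$. Since $g_+$ does at least as well, $g\ge0$. Define $\pi:=P-Lg$. Optimality gives $\pi=0$ off $X$. On $X$ we have $\pi(x)=P(x)+\sum_{y\neq x}c_{xy}g(y)\ge0$. Thus $\pi$ is a probability measure on $X$.

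The greedy choice is at least as good as a draw from $\pi$. Therefore

$$\|A_{j+1}\|^2\le\sum_x\pi(x)\|A_j+\delta_x-P\|^2\le\|A_j-Lg\|^2+\tfrac12C_{\rm pool}.$$

We have $\mathcal E(g)=(P-\pi)(g)=P(g)$, and $\nu_{S_j}=M$ wherever $g\ne0$. Expanding the square with (6) gives

$$\|A_{j+1}\|^2-\|A_j\|^2\le2\int_j^{j+1}(tP-M)(g)\,dt+\tfrac12C_{\rm pool}. \tag{7}$$

We next bound the integrand by a quantity that does not depend on the greedy path. For $0\le t\le n$, let

$$W(t):=\sup_{u\ge0}\big\{2(tP-M)(u)-\mathcal E(u)\big\}.$$

Subtracting $\min u$ from $u$ does not decrease the objective, and $\mathcal E$ is coercive on $\{\min u=0\}$. Hence the supremum is attained at some $u_t$. As a finite supremum of affine functions on an interval, $W$ is convex and continuous, and $W'(t)=2P(u_t)$ almost everywhere. Also $W(0)=0$.

Perturbing $u_t$ in the direction $g\ge0$ gives

$$(tP-M)(g)\le(Lg)(u_t)=(P-\pi)(u_t)\le P(u_t).$$

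So the integral term in (7) is at most $W(j+1)-W(j)$. Summing over $j<k$ yields $\|A_k\|^2\le W(k)+kC_{\rm pool}/2$. Finally, for every $u\ge0$,

$$2(kP-M)(u)\le2(kP-w_k^*)(u)\le k^2v_k^2+\mathcal E(u).$$

Thus $W(k)\le k^2v_k^2$, which proves (2). □

## C PROOFS FOR SECTION 3.3

Let $K=K_{d,\beta}$ and $s:=(d+\beta)/2=(a+1)/2$. We use the standard representation (Székely & Rizzo, 2013)

$$\|\sigma\|^2=-\tfrac12\iint|x-y|^\beta\,d\sigma\,d\sigma=c\int|\widehat\sigma(\xi)|^2|\xi|^{-2s}\,d\xi . \tag{8}$$

It identifies the RKHS, modulo constants, with the homogeneous Sobolev space $\dot H^s$. With that norm suitably normalized,

$$\|f\|_*=\inf\{\|g\|_{\dot H^s}:g\in H^s(\mathbb R^d),\ g|_Y=f\},\qquad\|g\|_{\dot H^s}=\sup_Y\|g|_Y\|_* . \tag{9}$$

Constants cost nothing in the infimum, because a cutoff dilated by $R$ has $\dot H^s$ norm $O(R^{-\beta/2})$.

### C.1 The Range $a<2$

For $s\le1$, truncation does not increase the Gagliardo seminorm or the Dirichlet integral, so $T=1$.

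For $1<s<3/2$, we have $\|g_+\|_{H^s}\le C\|g\|_{H^s}$ for all $g\in H^s(\mathbb R^d)$ (Bourdaud & Meyer, 1991; see Li, 2021, Theorem 2.1 and Corollary 2.1). Applying this to $g(R\,\cdot)$ and letting $R\to\infty$ gives the same inequality in $\dot H^s$. Hence $T<\infty$ by (9).

In the same range, $\||g|\|_{\dot H^s}>\|g\|_{\dot H^s}$ whenever $g\in H^s$ changes sign (Musina & Nazarov, 2017). By (6) and (9), this is impossible if all conductances are nonnegative. Hence $T>1$. Theorems 1 and 2 now give the first two rows of Theorem 3.

### C.2 A Stronger Norm for $a\ge2$

For a real sequence $\alpha$ and $p\ge1$, let

$$\mathrm{Var}_p(\alpha):=\sup_{i_0<\dots<i_m}\Big(\sum_r|\alpha_{i_{r+1}}-\alpha_{i_r}|^p\Big)^{1/p}.$$

**Lemma 8.** *Suppose the increments $\alpha_i=u_{i+1}-u_i$, $i\in\mathbb Z$, are finitely supported. Then $\alpha_i':=(u_{i+1})_+-(u_i)_+$ satisfies $\mathrm{Var}_p(\alpha')\le3\,\mathrm{Var}_p(\alpha)$.*

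*Proof.* Write $\alpha_i'=\lambda_i\alpha_i$ with $\lambda_i\in[0,1]$. For $i<i'$,

$$|\alpha'_{i'}-\alpha'_i|\le|\alpha_{i'}-\alpha_i|+|\lambda_{i'}-\lambda_i|\,|\alpha_i|.$$

Call a maximal interval on which $\alpha$ has one strict sign a *run*. On a run, $u$ is monotone, and hence so is $\lambda$. For any chain of indices, the steps within a given run change $\lambda$ by at most one in total, and at most one step leaves the run. Therefore

$$\sum_r|\lambda_{i_{r+1}}-\lambda_{i_r}|^p|\alpha_{i_r}|^p\le2\sum_{\text{runs}}\max_{\text{run}}|\alpha|^p\le2\,\mathrm{Var}_p(\alpha)^p.$$

For the last inequality, pair the largest entry of each run with the first entry after that run, which is zero or has the opposite sign. Minkowski's inequality completes the proof. □

**Lemma 9.** *If $a\ge2$ and $D=1$, there is a norm satisfying (4) with $T=3$ such that $\|\sigma\|'\le C\omega(\|\sigma\|)$ whenever $\sigma$ is a difference of two probability measures on $Y$.*

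*Proof.* Translate $Y$ into the unit ball. Let $\mathcal C$ be the space of continuous functions that are constant outside the ball of radius 2. For a coordinate vector $e$ and $h>0$, put $\partial_{h,e}u:=(u(\cdot+he)-u)/h$, and define

$$[u]_{h,p}^p:=\sum_e\frac1h\int_{\{0\le x\cdot e<h\}}\mathrm{Var}_p\Big(\big(\partial_{h,e}u(x+ihe)\big)_{i\in\mathbb Z}\Big)^p\,dx .$$

Let $\kappa_p:=1-\beta/2-(d-1)/p$. Then $\kappa_2=1-a/2$ and $\kappa_a=\beta(1/a-1/2)$. If $a>2$, both are negative, and we fix $p_0>a$ with $\kappa_{p_0}<0$. Writing $[u]_{C^{\beta/2}}$ for the Hölder seminorm, set

$$\mathsf B(u):=[u]_{C^{\beta/2}}+\begin{cases}\sup_{j\ge1}\big([u]_{2^{-j},2}+[u]_{2^{-j},p_0}\big),&a>2,\\ \sup_{j\ge1}j^{-1/2}[u]_{2^{-j},2},&a=2.\end{cases}$$

By Lemma 8, $\mathsf B(u_+)\le3\mathsf B(u)$ on $\mathcal C$.

Below, $u=\sum_{l\ge0}u_l$ is the usual Littlewood–Paley decomposition. The piece $u_0$ has spectrum in $\{|\xi|\le2\}$, and for $l\ge1$ the piece $u_l$ has spectrum in $\{2^{l-1}\le|\xi|\le2^{l+1}\}$.

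*Step 1: every $f$ on $Y$ has an extension in $\mathcal C$ with $\mathsf B\le C_0\|f\|_*$.*

Suppose $\|f\|_*=1$, and take $g$ from (9) with $\|g\|_{\dot H^s}\le2$. Let $u:=\chi\cdot(g-g(0))$, where $\chi$ is a smooth cutoff equal to one on the unit ball and supported in the ball of radius 2. The part of $g$ with frequencies above one is bounded in $H^s$. For the remaining part, each derivative of positive order is uniformly bounded, by Cauchy–Schwarz and $s<d/2+1$. Hence $\|u\|_{H^s}\le C$, which also bounds the Hölder term of $\mathsf B(u)$.

We claim that

$$[u_l]_{h,p}\le C\min(2^l,1/h)^{1+1/p}\|u_l\|_p . \tag{10}$$

The bound with $1/h$ follows from $\mathrm{Var}_p(\alpha)\le2\|\alpha\|_{\ell^p}$. For the bound with $2^l$, put $G=\partial_{h,e}u_l$. The inequality $|x-y|^p\le2^{p-1}\big|x|x|^{p-1}-y|y|^{p-1}\big|$ shows that, along any line parallel to $e$, the $p$th power of the $p$-variation of $G$ is at most $C\int|G|^{p-1}|\partial_eG|$. Integrate over these lines. Hölder's and Bernstein's inequalities bound the result by $C\|G\|_p^{p-1}\|\partial_eG\|_p\le C2^{l(p+1)}\|u_l\|_p^p$. This proves (10).

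For $p\ge2$, Bernstein's inequality also gives $\|u_l\|_p\le2^{l(d/2-d/p-s)}c_l$ with $\sum_l c_l^2\le C$. Summing (10) over $l$,

$$[u]_{2^{-j},p}\le C\sum_l2^{l\kappa_p-(l-j)_+}c_l .$$

This is $O(1)$ if $\kappa_p<0$, and $O(\sqrt j)$ if $\kappa_p=0$. So $u+g(0)$ is the required extension.

*Step 2: $|\sigma(u)|\le C\omega(\|\sigma\|)\,\mathsf B(u)$ for $u\in\mathcal C$ and $\sigma$ as in the lemma.*

Put $\epsilon=\|\sigma\|\in(0,1]$. Normalize $u$ so that $\mathsf B(u)\le1$ and $u$ vanishes outside the ball of radius 2. The Hölder term gives $\|u\|_2\le C$, so $|\sigma(u_0)|\le C\epsilon$ by (8).

Let $j\ge1$ and $h=2^{-j}$, and write $\Delta^2_{he}$ for the centered second difference. Using consecutive indices in $\mathrm{Var}_p$ gives $\|\Delta_{he}^2u\|_p\le h^{1+1/p}[u]_{h,p}$. The symbol of $\sum_e\Delta^2_{he}$ is $-4\sum_e\sin^2(h\,\xi\cdot e/2)$, which is bounded away from zero on the spectrum of $u_j$. Thus $u_j$ is the convolution of $\sum_e\Delta_{he}^2u$ with a kernel whose $L^1$ norm does not depend on $j$. Consequently,

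$$\|u_j\|_p\le C2^{-j(1+1/p)}[u]_{h,p}.$$

Write $\sigma(u_j)=\int u_j\sigma_j$, where $\sigma_j$ is a slightly wider smooth frequency localization of $\sigma$. Then $\|\sigma_j\|_1\le C$. By (8), $\|\sigma_j\|_2\le2^{js}\epsilon b_j$ with $\sum_j b_j^2\le C$. Hölder's inequality and interpolation between $L^1$ and $L^2$ give

$$|\sigma(u_j)|\le C\|u_j\|_p\big(2^{js}\epsilon b_j\big)^{2/p}\le C2^{-j}\big(2^{ja}\epsilon^2b_j^2\big)^{1/p}[u]_{2^{-j},p}.$$

If $a>2$, use $p=2$ when $2^j\le\epsilon^{-2/a}$ and $p=p_0$ otherwise. Both geometric sums are $O(\epsilon^{2/a})$.

If $a=2$, then $d=2$ and $\beta=1$. Put $J=\lceil2\log_2(e/\epsilon)\rceil$. The terms with $j\le J$ sum to at most $C\epsilon\sum_{j\le J}b_j\sqrt j\le C\epsilon J$. The remaining terms sum to $O(\epsilon)$, because the Hölder bound gives $\|u_j\|_\infty\le C2^{-j/2}$.

*Step 3: definition of the norm.*

Set $\|f\|'_*:=C_0^{-1}\inf\{\mathsf B(u):u\in\mathcal C,\ u|_Y=f\}$. This seminorm vanishes exactly on constants and has truncation constant at most 3. By Step 1 it is at most $\|f\|_*$. Its dual norm therefore satisfies (4), and Step 2 gives the stated upper bound. □

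*Proof of the upper bounds in Theorem 3 for $a\ge2$.* Dilate so that $D=1$. By Lemma 9, we may take $\Omega_k=C\omega(v_k)$. Proposition 7 with $k_0=0$ gives (3). For $\Gamma_n$, apply (5) with $\tau=n^{-1/2}$ if $a=2$, and with $\tau=n^{-a/(4a-4)}$ if $a>2$. □

## D SHARPNESS RESULTS

### D.1 Two Incompatible Sizes

All our lower bounds come from one construction.

**Lemma 10.** *Let $Y$ be finite and $f:Y\to\mathbb R$. Let $\sigma\in\mathcal M_0(Y)$ be nonzero and integer-valued, and put $b:=\sigma_+(Y)$. For every integer $q\ge1$, there are an integer $n_1\le3q^2b$ and a number $\gamma\in\big[\frac1{(q+1)b},\frac1b\big]$ with the following property. For every positive multiple $n$ of $n_1$, some instance on $Y$ with $n$ candidates has sizes $n/3\le j<k\le n$ such that*

$$\mathrm{opt}_j=0,\qquad\mathrm{opt}_k\le\gamma\|\sigma\|,$$

*while every ordering satisfies*

$$\|f\|_*\,\mathrm{err}(S_k)+\|f_-\|_*\,\mathrm{err}(S_j)\ge\gamma\Big(\sigma(f_+)-\frac{\sigma_+(f_-)}q\Big). \tag{11}$$

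*Proof.* Let $\alpha$ and $\alpha'$ be the restrictions of $\sigma_+$ to $\{f>0\}$ and $\{f\le0\}$. Put $\lambda:=q\alpha+\alpha'$, and let $m\in[b,qb]$ be its mass. For an integer $N\ge1$, define

$$P:=\lambda/m,\qquad M:=N(q\lambda+\alpha'+q\sigma_-),\qquad j:=Nqm,\qquad k:=N(q+1)m,$$

and set $\gamma:=Nq/k$. The pool size is $Nn_1$, where $n_1\le qm+(q+1)b\le3qm$.

Both $jP=Nq\lambda$ and $kP-Nq\sigma=M-Nq\alpha'$ are integer measures between $0$ and $M$. This proves the claims about the optima.

On $\{f>0\}$ we have $kP-M=Nq\sigma$. Since $\nu_{S_j}\le\nu_{S_k}\le M$,

$$(kP-\nu_{S_k})(f)\ge(kP-M)(f_+)+(\nu_{S_j}-kP)(f_-)=Nq\,\sigma(f_+)+(\nu_{S_j}-jP)(f_-)-N\sigma_+(f_-).$$

Divide by $k$ and use $j\le k$. □

Each of these pools is an exact mixture that contains $P$ in proportion $j/n$. The obstruction is that recovering this component accurately prevents a good selection at size $k$.

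*Proof of the lower bound in Theorem 1.* Let $0\le\rho<T(K)$. Choose $Y$, $f$ and $\sigma$ with $\|f\|_*=1$ and $\sigma(f_+)>\rho\|\sigma\|$. By rational approximation and scaling, we may take $\sigma$ integer-valued. Choose $q$ so large that the right side of (11) exceeds $\rho\gamma\|\sigma\|$. If (1) held, the left side would be at most $\rho\gamma\|\sigma\|+O(n^{-1/2})$. This is a contradiction for large $n$. □

In each example below, $n_1=o(n)$. The largest multiple of $n_1$ not exceeding $n$ is then comparable to $n$, and we use it as the pool size.

### D.2 Distance Kernels with $a>2$

Let $1/h\ge2$ be an integer, and let $G:=h\{1,\dots,1/h\}^{d-1}$. Take

$$\sigma:=\sum_{x\in G}\sum_{l=0}^d(-1)^l\binom dl\delta_{(x,lh)},\qquad f(y):=h-y_d,\qquad q:=d\,2^{d+1},$$

and let $Y$ be the support of $\sigma$. Then $\sigma(f_+)=h|G|$ and $\sigma_+(f_-)\le d2^dh|G|$. Also $\gamma\asymp1/|G|$ and $D\asymp1$.

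In the first formula of (8), two columns at offset $hz$ contribute $h^\beta$ times a finite difference of order $2d$ of $t\mapsto\frac12(|z|^2+t^2)^{\beta/2}$, up to sign. This difference is $O((1+|z|)^{\beta-2d})$, which is summable over $z\in\mathbb Z^{d-1}$. Hence $\|\sigma\|^2\le Ch^\beta|G|$, and $\mathrm{opt}_k\le Ch^{a/2}$.

By (9), $\|f\|_*\le C$. On $Y$, the function $f_+$ agrees with $h\,\chi_1(y_d/h)\,\chi_2(y_1,\dots,y_{d-1})$ for fixed smooth cutoffs $\chi_1,\chi_2$. This product has $H^s$ norm $O(h^{3/2-s})=O(h^{1-a/2})$. Since $f_-=f_+-f$, we get $\|f_-\|_*\le Ch^{1-a/2}$. By (11), every ordering satisfies

$$\mathrm{err}(S_j)\ge c\,h^{a/2}\qquad\text{or}\qquad\mathrm{err}(S_k)\ge c\,h. \tag{12}$$

Choose $h\asymp n^{-1/(2a-2)}$. Then $n_1=O(h^{1-d})=o(n)$, because $d+\beta>3$ implies $d-1<2a-2$. Also $h^{a/2}\ge cn^{-1/2}$. The two alternatives in (12) give ratios at least $ch^{a/2}\sqrt n$ and $ch^{1-a/2}$. Both have order $n^{(a-2)/(4a-4)}$.

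### D.3 The Energy Kernel in the Plane

For an integer $J\ge1$, let $G:=16^{-J}\{1,\dots,16^J\}$. Take

$$\eta:=\sum_{l=J}^{2J-1}2^l\big(\delta_{2^{-l}}-2\delta_0+\delta_{-2^{-l}}\big),\qquad\sigma:=\sum_{x\in G}\delta_x\otimes\eta,\qquad f(y):=y_2,\qquad q:=2,$$

and let $Y$ be the support of $\sigma$. Then $\sigma(f_+)=\sigma_+(f_-)=J|G|$. Also $\gamma\asymp4^{-J}/|G|$ and $D\asymp1$. We need three estimates.

First, $\|\sigma\|\le C\sqrt J\,|G|$. Replacing the uniform measure on $G$ by Lebesgue measure on $[0,1]$ moves each feature by at most $4^{-J}$. Since $\eta$ has total variation at most $4^{J+1}$, this changes $\|\sigma\|/|G|$ by at most 4. After the replacement, (8) and Plancherel's theorem bound the squared norm by $C\int|\widehat\eta(\zeta)|^2|\zeta|^{-3}d\zeta$. This integral is $O(J)$, because

$$|\widehat\eta(\zeta)|\le\sum_{l=J}^{2J-1}\min(2^{-l}\zeta^2,2^{l+2})\le C\min(2^{-J}\zeta^2,|\zeta|,4^J).$$

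Second, $\|f\|_*\le CJ^{-1/2}$. Let $\chi$ be a smooth cutoff equal to one on $[-1,1]$, and put $g(t):=\sum_{l=0}^{J-1}t\,\chi(2^lt)$. Then $\chi(y_1)g(y_2)=Jf(y)$ on $Y$, and

$$|\widehat g(\zeta)|\le C\sum_{l=0}^{J-1}2^l(2^l+|\zeta|)^{-3}\le C\min(1,\zeta^{-2},2^J|\zeta|^{-3}).$$

So $\|g\|_{H^{3/2}}^2\le CJ$, and the estimate follows from (9).

Third, $\|f_-\|_*\le2^{CJ}$. The set $Y$ has $2^{O(J)}$ points at mutual distance at least $16^{-J}$, so we can interpolate $f_-$ by bumps with disjoint supports.

Put $\epsilon:=\sqrt J\,4^{-J}$. Lemma 10 gives $\mathrm{opt}_k\le C\epsilon$, and every ordering satisfies

$$\mathrm{err}(S_j)\ge2^{-C'J}\qquad\text{or}\qquad\mathrm{err}(S_k)\ge cJ\epsilon. \tag{13}$$

Take $J=\lfloor c'\log n\rfloor$ with $c'$ so small that $n_1=o(n)$ and $\min(\epsilon,2^{-C'J})\ge n^{-1/4}$. Either alternative then gives a ratio of at least $c\log n$.

*Completion of the proof of Theorem 3.* It remains to show that $\omega$ is optimal. Fix $h$ or $J$, rescale to $D=1$, and let $n\to\infty$. A bound of the form (3) with a modulus $\widetilde\omega$ vanishing at zero excludes the first alternative in (12) and (13). It therefore forces $\widetilde\omega(Ch^{a/2})\ge ch$ when $a>2$, and $\widetilde\omega(C\epsilon)\ge cJ\epsilon\asymp\omega(\epsilon)$ when $a=2$. Letting $h\to0$ or $J\to\infty$ shows that $\widetilde\omega$ is not $o(\omega)$. □

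### D.4 The Gaussian Kernel

*Proof of the lower bound in Theorem 4.* Take $Y=\{-h,0,h\}$, $\sigma=\delta_{-h}-2\delta_0+\delta_h$, $f(y)=y$ and $q=2$. This gives the example of Section 1, with $D\asymp h^2$.

By symmetry, $\sigma$ and $\delta_h-\delta_{-h}$ form an orthogonal basis of $\mathcal M_0(Y)$. Taylor expansion shows that their norms have orders $h^2$ and $h$. Hence $\|f\|_*\asymp1$ and $\|f_-\|_*\asymp1/h$. Also $\sigma(f_+)=\sigma_+(f_-)=h$.

Lemma 10 gives $\mathrm{opt}_k\le Ch^2$, and every ordering has $\mathrm{err}(S_j)\ge ch^2$ or $\mathrm{err}(S_k)\ge ch$. With $h=n^{-1/4}$, either alternative gives a ratio of at least $cn^{1/4}$. □

## E LIMITATIONS

**Theoretical limits.** Theorem 1 decides when the price is finite, but we do not know whether its quadratic dependence on $T$ is necessary. The exponents for $\Gamma_n$ depend on the allowance $\sqrt{D/k}$ in its definition. The lower bound on $\rho$ and the optimality of $\omega$ hold for any allowance that tends to zero. All lower bounds are worst-case statements about pools with repeated points, and typical random pools may behave better.

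**Selection and stopping.** When $T>1$, our upper bounds use the checkpoint construction of Appendix A, and we do not claim that the greedy rule attains them. The results concern the quality of all prefixes and leave the choice of stopping size to a separate rule.
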